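\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The Minimax Error of Compressed Distributed Learning with Restricted Byzantine Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghosh et al.~\cite{ghosh} introduced \emph{restricted} Byzantine workers, which may feed any vector to their compressor but cannot tamper with it. We determine the best statistical error attainable against them. There are $m$ workers with $n$ samples each in dimension $d$, and an $\alpha$ fraction are Byzantine. Each worker is called once and sends $\delta d$ bits through a randomized compressor, which the central machine may redesign in every iteration. For the quadratic loss with Gaussian data, we show that the minimax squared gradient norm is
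\[
\tilde\Theta\bigg(\frac1n\bigg[\alpha^2+\frac{d}{\delta m}+\frac{\alpha}{\delta}\sqrt{\frac dm}\,\bigg]\bigg).
\]
The first two terms are the known costs of Byzantine workers alone and of compression alone. The third is new, and no number of iterations removes it. It implies that compression multiplies the number of workers needed to reach the error floor $\alpha^2/n$ by $1/\delta^2$, where the known terms predict $1/\delta$. The lower bound uses an attack that repeatedly resamples the unknown parameter from a posterior distribution. The upper bound uses norm thresholding in a nested sequence of subspaces.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Federated Learning, a central machine trains a model by calling on a large population of devices, a few at a time. Two difficulties arise together. The devices have little upload bandwidth, so they compress their gradients. Some devices are faulty or malicious, and these are modeled as Byzantine.

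The statistical cost of each difficulty alone is known. Suppose that $m$ workers hold $n$ samples each from a $d$-dimensional Gaussian. If an $\alpha$ fraction of them are Byzantine, the squared error is at least of order $\alpha^2/n$ \cite{yin}. If all are honest but each sends only $\delta d$ bits, it is at least of order $d/(\delta mn)$ \cite{zhang,braverman,bho}. One may hope that the two costs simply add.

The most favorable setting for this hope is the \emph{restricted adversary} of Ghosh, Maity, Kadhe, Mazumdar and Ramchandran \cite{ghosh}. There, compression is done by a trusted unit, such as a communication library or a switch, and a Byzantine worker controls only the input of its unit. Using a $\delta$-approximate compressor and a threshold on gradient norms, they obtain the additive rate
\begin{align}
\tO\left(d^2\left[\frac{\alpha^2}{n}+\frac{1-\delta}{n}+\frac1{mn}\right]\right),\label{eqn:old}
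\end{align}
provided that $\delta$ exceeds a constant multiple of $\alpha$. They leave the optimal dependence on $d$ open, and the lower bound with which they compare does not involve compression.

The restriction is severe when the unit is randomized. A worker that does not know which part of its vector will be transmitted cannot concentrate its attack on that part. The central machine can also use earlier iterations to aim the compressors at suspicious directions. In this work, we find out how much these two advantages are worth. We allow arbitrary randomized compressors and any number of iterations, with each worker taking part in one iteration.

\vspace{2mm}
{\bf Our Contributions:} For the quadratic loss with Gaussian data, we show that the optimal error is $\tilde\Theta(\epsilon/n)$, where
\begin{align}
\epsilon=\alpha^2+\frac{d}{\delta m}+\frac{\alpha}{\delta}\sqrt{\frac dm}.\label{eqn:rate}
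\end{align}
Our main result is the lower bound (Theorem~\ref{thm:lower}). It shows that the two costs do not add, even with trusted compression. The last term of \eqref{eqn:rate}, which we call the \emph{mixed term}, can exceed the sum of the known terms by a factor of order $\delta^{-1/2}$. For messages of constant length this factor is $\sqrt d$. The adversary that forces the mixed term sees the broadcasts of the central machine, but never a coin, a message or the data of an honest worker.

We match the lower bound with an algorithm that takes $\mathcal O(\log d)$ iterations (Theorem~\ref{thm:upper}). Its only means of rejecting an input is a threshold on a norm. Unlike \eqref{eqn:old}, its error has no power of $d$ in front of $\alpha^2$ and no polynomial cost of compression that persists as $m$ grows. It also needs no relation between $\delta$ and $\alpha$.

The main technical difficulty is interaction. Byzantine inputs can cancel the first-order effect of the unknown parameter on a message. The remaining effect is small on average over a Gaussian prior. Later compressors, however, are chosen with knowledge of a posterior, about which we have little control. We build an attack that works for \emph{every} posterior, and analyze it by an inequality that bounds the total leaked information by half of itself plus a small term.

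\vspace{2mm}
{\bf Organization:} Sections~\ref{sec:setup} and~\ref{sec:compression} define the learning problem, the protocols and the adversary. Section~\ref{sec:algo} presents the algorithm. Section~\ref{sec:restricted} states the results and outlines the attack. All proofs are in the Appendix.

\subsection{Related Work}

\paragraph{Gradient Compression} The term $d/(\delta m)$ comes from \cite{zhang,braverman,bho}. Our Lemma~\ref{lem:info} combines two tools from this area: a bound on Fisher information by mutual information \cite{bo}, and a bound in the other direction from the logarithmic Sobolev inequality \cite{aras}. Hiding a parameter by matching moments is a standard idea, used in \cite{dks} for robust estimation and in \cite{dagan} for non-interactive protocols. In those works, the hard distribution is fixed in advance. Ours changes during the run. The chain that drives it, which adds Gaussian noise and then resamples from the posterior, is known in the sampling literature as the proximal sampler \cite{lst}.

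\paragraph{Byzantine Robust Optimization} Without compression, Zhu et al.~\cite{zhu} remove the dimension from the Byzantine term by high-dimensional robust mean estimation. Our algorithm adapts the dimension-halving recursion of Lai, Rao and Vempala \cite{lrv}. The methods of \cite{gorbunov,rammal,gupta} combine compression with robustness and improve on the convergence guarantees of \cite{ghosh}. They keep a record for each worker across iterations, and they bound optimization error, not the statistical error attainable from a given number of bits.

Lower bounds that couple an information constraint with corruption appear in \cite{cheu,acharya}. They concern non-interactive protocols and attackers who choose the \emph{messages}, so they do not apply to restricted adversaries. Contamination before a local privacy mechanism is studied in \cite{lby}, and robust estimation from quantized samples in \cite{abdalla}. To our knowledge, the best lower bound previously available for our problem was the sum of the first two terms of \eqref{eqn:rate}.

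\paragraph{Notation} The letters $c,C,C_1,\dots$ denote positive universal constants. We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_V$ for the orthogonal projection onto $V$. Mutual information $I(\cdot\,;\cdot)$ and divergence $\KL$ are in nats. The symbols $\tO$ and $\tilde\Theta$ hide powers of $\log(md)$.

\section{Problem Formulation}
\label{sec:setup}

There is one central machine, and there are $m$ workers. A set $\cB$ of at most $\alpha m$ workers, with $0<\alpha<1/2$, is Byzantine. This set is fixed in advance and is unknown to the center. Each honest worker $i$ has $n$ independent samples from a distribution $\mathcal D$, and $F_i(w)$ is its average of a loss $f(w,z)$. The population loss is $F(w)=\E_{z\sim\mathcal D}f(w,z)$. As in \cite{ghosh}, the error of a point $\hat w$ is $\|\nabla F(\hat w)\|^2$.

\begin{definition}[Gaussian instance]
Here $f(w,z)=\frac12\|w-z\|^2$ and $\mathcal D=\cN(w^*,I_d)$, with $\|w^*\|^2\le d/n$.
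\end{definition}

This instance satisfies the smoothness and tail assumptions of \cite{ghosh}. Let $\bar z_i$ be the sample mean of worker $i$, and put
\[
\theta=\sqrt n\,w^*,\qquad x_i=\sqrt n\,\bar z_i\sim\cN(\theta,I_d).
\]
At a known point $w$, the local gradient $w-\bar z_i$ is a known invertible function of $x_i$. We therefore regard $x_i$ as the vector that an honest worker gives to its compression unit. With $\hat\theta=\sqrt n\,\hat w$, we have
\begin{align}
\|\nabla F(\hat w)\|^2=\|\hat\theta-\theta\|^2/n.\label{eqn:scale}
\end{align}

\begin{definition}[Sub-Gaussian vector]
A centered random vector $\xi$ is $s$-sub-Gaussian if $\E e^{\langle a,\xi\rangle}\le e^{s^2\|a\|^2/2}$ for all $a$.
\end{definition}

\section{Compression at Worker Machines}
\label{sec:compression}

\begin{definition}[$B$-bit compressor]
A $B$-bit compressor is a measurable map $\cQ(x,U)\in\{0,1\}^B$ of an input $x\in\real^d$ and a random coin $U$. The coin is drawn afresh at each use and is shared with the center at no cost. We call $(U,\cQ(x,U))$ the \emph{message}.
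\end{definition}

We assume throughout that $2\le B\le d$ and $mB\ge d$, and we write
\[
\delta=B/d.
\]
This ratio plays the role of the compression factor of \cite{ghosh}. A $\delta$-approximate compressor needs $\Omega(\delta d)$ bits \cite{safaryan}, and keeping the top $\delta d$ coordinates to logarithmic precision takes $\tO(\delta d)$ bits. Side information, such as a norm, counts toward the $B$ bits.

\begin{definition}[Protocol]
\label{def:protocol}
A protocol runs for any number of iterations. In each iteration, the center broadcasts a cohort of workers that have not yet been called, together with a $B$-bit compressor for each of them. These choices may depend on all earlier messages and on a private random seed. The workers in the cohort submit their inputs, the coins are then drawn, and the center receives the messages. At the end, the center outputs $\hat w$.
\end{definition}

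\begin{definition}[Restricted adversary]
A restricted adversary chooses the inputs of the Byzantine workers. It knows $\mathcal D$ and the protocol. It may see all broadcasts so far, the messages of earlier iterations, and the data of all workers called so far, including the current cohort.
\end{definition}

One iteration of \cite[Algorithm 1, Option I]{ghosh}, with messages of $B$ bits, is such a protocol. So is any number of its iterations run on fresh cohorts, as is usual in cross-device learning. Calling the same worker repeatedly on the same data is outside Definition~\ref{def:protocol}. On the Gaussian instance, enough repetitions would transmit $x_i$ in full.

Our algorithm uses the following compressor, familiar from one-bit compressed sensing \cite{plan}. Let $u\in\real^K$ with $\|u\|\le R$, and put $\tilde u=(u,\sqrt{R^2-\|u\|^2})$. The coin consists of independent vectors $h_1,\dots,h_b\sim\cN(0,I_{K+1})$. The \emph{$b$-bit sign sketch} of $u$ is the list of signs of $\langle h_l,\tilde u\rangle$. It is decoded as the vector $\hat u$ formed by the first $K$ coordinates of
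\[
\frac{R\sqrt{\pi/2}}{b}\sum_{l=1}^b\sign\langle h_l,\tilde u\rangle\,h_l .
\]
Each summand has a half-normal component along $\tilde u$ and an independent standard Gaussian component orthogonal to it. Hence
\begin{align}
\E\hat u=u,\quad \hat u-u\text{ is }R\sqrt{\pi/(2b)}\text{-sub-Gaussian}.\label{eqn:sketch}
\end{align}

\section{Recursive Norm Thresholding}
\label{sec:algo}

A threshold on the norm limits the total energy of the Byzantine inputs. In at least half of the dimensions, their energy must therefore be small, and there a plain average is accurate. Algorithm~\ref{alg:main} finds these dimensions from second moments and recurses on the others, as in \cite{lrv}. Each unit sends two independent sketches, so that their product is unbiased for the second moment. No iteration relies on the Byzantine workers behaving as they did earlier.

\begin{algorithm}[t]
\caption{Recursive Norm Thresholding}
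\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} A symmetric matrix $\Gamma_0$. Set $b=\lfloor B/2\rfloor$, $J=\lfloor\log_2d\rfloor+1$, $N=\lfloor m/J\rfloor$, $L=C_1\log(md)$.
\STATE \textbf{Initialize:} $\hat\theta=0$, $V=\real^d$. If $N<C_2(L+(d+L)/b)$, return $\hat\theta$. Otherwise draw $J$ disjoint cohorts of size $N$ uniformly at random.
\FOR{$j=1,\dots,J$}
\STATE \underline{Central machine:} broadcasts cohort $j$, $\hat\theta$, $V$ and $R=3\sqrt{\dim V+L}$.
\STATE \underline{Unit of worker $i$, on input $x_i$:}
\begin{itemize}
\item sets $u_i=P_V(x_i-\hat\theta)$, and resets $u_i=0$ if $\|u_i\|>R$;
\item sends two independent $b$-bit sign sketches of $u_i\in V$.
\end{itemize}
\STATE \underline{Central machine:}
\begin{itemize}
\item decodes $\hat u_i,\hat u_i'$ and sets $\hat\theta\leftarrow\hat\theta+\frac1N\sum_i\hat u_i$;
\item forms, for $a\in V$, the quadratic form $\hat q(a)=\frac1N\sum_i\langle a,\hat u_i\rangle\langle a,\hat u_i'\rangle-a^\top\Gamma_0a$;
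\item replaces $V$ by the span of the top $\lfloor\dim V/2\rfloor$ eigenvectors of $\hat q$.
\end{itemize}
\ENDFOR
\STATE Return $\hat\theta$.
\end{algorithmic}
\end{algorithm}

\section{Distributed Learning with Restricted Adversaries}
\label{sec:restricted}

\subsection{Main Results}

We begin with the lower bound.

\begin{theorem}
\label{thm:lower}
For every protocol there are a Gaussian instance, a set $\cB$ and a restricted adversary such that, with probability at least $2/5$,
\[
\|\nabla F(\hat w)\|^2\ge\frac cn\bigg[\alpha^2+\frac d{\delta m}+\frac{\alpha}{\delta\log^2(2m)}\sqrt{\frac dm}\,\bigg].
\]
The adversary observes only $w^*$ and the broadcasts.
\end{theorem}

The upper bound does not need Gaussian data.

\begin{assumption}
\label{asm:inputs}
The honest inputs are $x_i=\theta+\xi_i$, where $\|\theta\|^2\le d$ and the $\xi_i$ are independent and $1$-sub-Gaussian. Their common covariance $\Gamma$ satisfies $\|\Gamma-\Gamma_0\|\le\kappa\le1$.
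\end{assumption}

The Gaussian instance satisfies this with $\Gamma_0=I_d$ and $\kappa=0$. If the covariance is unknown, one may take $\Gamma_0=0$ and $\kappa=1$.

\begin{theorem}
\label{thm:upper}
Suppose Assumption~\ref{asm:inputs} holds and $\alpha\le1/40$. Against every restricted adversary, with probability at least $1-(md)^{-2}$, Algorithm~\ref{alg:main} returns $\hat\theta$ with
\[
\|\hat\theta-\theta\|^2=\tO(\epsilon+\alpha\kappa),
\]
where $\epsilon$ is defined in \eqref{eqn:rate}.
\end{theorem}

Together with \eqref{eqn:scale}, the two theorems give the minimax rate.

\begin{corollary}
Let $\alpha\le1/40$. The smallest error that a protocol can guarantee with probability $2/3$, on all Gaussian instances and against all restricted adversaries, is $\tilde\Theta(\epsilon/n)$.
\end{corollary}

We ignore logarithmic factors in the following remarks.

\begin{remark}
(Three regimes) For $m\le d/\alpha^2$, the error is $d/(\delta mn)$, and the Byzantine workers cost nothing. For $m\ge d/(\alpha\delta)^2$, the error is $\alpha^2/n$, and compression costs nothing. In between, the mixed term dominates. In that range, with cohorts of fixed size, the error after $T$ iterations decays only as $1/\sqrt T$, although the loss is strongly convex.
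\end{remark}

\begin{remark}
(Price of compression) Without compression, $d/\alpha^2$ workers reach the error $\alpha^2/n$. With compression and no attack, $d/(\alpha^2\delta)$ workers reach the same error. With both, $d/(\alpha^2\delta^2)$ workers are necessary and sufficient. For constant $\alpha$ and $B$, these three numbers are $d$, $d^2$ and $d^3$.
\end{remark}

\begin{remark}
(Best iterate) The guarantees of \cite{ghosh} concern $\min_t\|\nabla F(w_t)\|^2$. By \eqref{eqn:fano} below, the last two terms of Theorem~\ref{thm:lower} also bound this minimum, for up to $e^d$ iterates.
\end{remark}

\begin{remark}
(Other losses) Let $f$ be any loss, convex or not. Suppose that at a point $w$ the centered sample gradient is $v$-sub-Gaussian, and that the center knows a vector $y$ within $v\sqrt{d/n}$ of $\nabla F(w)$. Then Assumption~\ref{asm:inputs} holds for $x_i=\sqrt n(\nabla F_i(w)-y)/v$. Hence Algorithm~\ref{alg:main} estimates $\nabla F(w)$ with squared error $\tO(v^2(\epsilon+\alpha\kappa)/n)$.
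\end{remark}

\subsection{Outline of the Attack}

An honest input can be generated in two steps. First draw a noisy copy $\theta'=\theta+\sigma g$ of the parameter, with $g\sim\cN(0,I_d)$, and then add noise of variance $1-\sigma^2$. A small fraction $\eta$ of inputs, shifted by about $-\sigma g/\eta$, cancels the displacement $\sigma g$ to first order. After this cancellation, a $B$-bit message carries only $\mathcal O(\sigma^4B^2/\eta^2)$ information about $g$ (Lemma~\ref{lem:cancel}). This holds for every $\theta$.

The attack applies the cancellation toward a point drawn from the posterior of $\theta$ given $\theta'$, so that the input depends on $\theta$ only through $\theta'$. It repeats this step a logarithmic number of times. Either every repetition halves the information about $\theta$, which cannot go on for long, or at some repetition the message says little more about $\theta'$ than about $\theta$ (Lemma~\ref{lem:attack}). On the other hand, when $\sigma$ exceeds the scale of the prior, a whole transcript says much less about $\theta$ than about the noisy copies (Lemma~\ref{lem:info}). These two facts are compatible only if the total information is small.

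\section{Conclusion and Future Work}

We determined the minimax error against restricted Byzantine workers up to logarithmic factors. Trusted randomized compression allows the uncompressed error floor to be reached, but the overhead in workers is the square of the compression ratio. Our lower bound does not cover a center that configures the units in secret, or workers that spread their $B$ bits over many iterations. It would be interesting to find the rates in those two models, and to remove the logarithmic factors.

\onecolumn
\begin{center}
\large{\textbf{APPENDIX}}
\end{center}

\section{Analysis of the Attack}

\textbf{Notation:} For measures, $P\ge P'$ means that $P-P'$ is nonnegative. We write $\cN_\theta=\cN(\theta,I_d)$. A random variable is \emph{fresh} if it is independent of everything drawn before it. For a sequence $\Pi=(Y_0,Y_1,\dots)$, we write $\Pi_{<t}=(Y_0,\dots,Y_{t-1})$.

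\subsection{Proof of Theorem~\ref{thm:lower}}

We use two lemmas, whose proofs follow this one. The first concerns transcripts in which each message depends on $\theta$ only through its own noisy copy.

\begin{lemma}
\label{lem:info}
Let $\theta\sim\cN(0,\sigma_0^2I_d)$ and $\Pi=(Y_0,Y_1,\dots,Y_M)$, where $Y_0$ is independent of $\theta$. Suppose that, for $t\ge1$, $Y_t=(U_t,S_t)$ is generated as follows. A coin $U_t$ and a vector $g_t\sim\cN(0,I_d)$ are drawn fresh. Then $S_t\in\{0,1\}^B$ is drawn from a law that depends only on $\Pi_{<t}$, $U_t$ and $\theta+\sigma g_t$. Then
\[
I(\theta;\Pi)\le\frac{\sigma_0^2}{\sigma^2}\sum_{t=1}^MI(g_t;Y_t\mid\theta,\Pi_{<t}).
\]
\end{lemma}

The second lemma is the attack on a single worker.

\begin{lemma}
\label{lem:attack}
Let $\eta\in(0,1/2]$, $\sigma>0$, $\lambda>0$ and the integer $k\ge1$ satisfy
\begin{align}
\sigma^2B\le\eta^2,\qquad 16\sigma^4B^2/\eta^2\le\lambda,\qquad 2^k\ge1+B/\lambda.\label{eqn:params}
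\end{align}
For every law $\pi$ on $\real^d$ and every $B$-bit compressor $\cQ$, there is a Markov kernel $\theta'\mapsto\widetilde P_{\theta'}$ on $\real^d$ with the following properties, where $g\sim\cN(0,I_d)$.
\begin{enumerate}
\item[(a)] For every $\theta$, the law $P_\theta=\E_g\widetilde P_{\theta+\sigma g}$ satisfies $P_\theta\ge(1-k\eta)\cN_\theta$.
\item[(b)] Draw $\theta\sim\pi$ and $g$ independently, then $X\sim\widetilde P_{\theta+\sigma g}$, and let $Y=(U,\cQ(X,U))$. Then
\[
I(g;Y\mid\theta)\le I(\theta;Y)+2\lambda.
\]
\end{enumerate}
\end{lemma}

It suffices to prove the bound for each of the three terms separately, and then to use the attack for the largest one.

\emph{Two reductions.} We make each worker Byzantine independently with probability $\alpha/10$. By Markov's inequality, $\Prob(|\cB|>\alpha m)\le1/10$. We also draw $\theta$ from a prior. Suppose that with probability at least $2/5$ the error is large, $|\cB|\le\alpha m$ and $\|\theta\|^2\le d$. By averaging, some fixed admissible pair $(\theta,\cB)$ then has large error with probability at least $2/5$, when the adversary follows the same rule.

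Next, let $\theta\sim\cN(0,\sigma_0^2I_d)$ with $\sigma_0^2\le1/100$, so that $\Prob(\|\theta\|^2>d)\le1/100$. Put $c_0=e^{-63}$. Multiplying the volume by the largest value of the density shows that a ball of squared radius $c_0d\sigma_0^2$ has prior mass at most $(ec_0)^{d/2}=e^{-31d}$. A union of at most $e^d$ such balls has mass at most $e^{-30d}$. Hence, if $I(\theta;\Pi)\le2d$, Fano's inequality gives, for any list of at most $e^d$ estimates $\hat\theta_l$ computed from $\Pi$,
\begin{align}
\Prob\Big(\min_l\|\hat\theta_l-\theta\|^2\le c_0d\sigma_0^2\Big)\le\frac{I(\theta;\Pi)+\log2}{30d}\le\frac1{10}.\label{eqn:fano}
\end{align}
We may assume that all $m$ workers are called, by giving constant compressors to the remaining ones.

\emph{The term $\alpha^2$.} Let $\theta$ be uniform on two points $\pm\theta_0$ with $\|\theta_0\|=\alpha/10$. The two honest densities $\varphi_\pm$ have total variation distance $t\le\alpha/10$. The density $\max(\varphi_+,\varphi_-)/(1+t)$ is at least $(1-\alpha/10)\varphi_\pm$. So the adversary can make it the density of every input, under either sign. The output is then independent of $\theta$, and $\|\hat\theta-\theta\|\ge\alpha/10$ with probability at least $1/2$. Excluding the event $|\cB|>\alpha m$ leaves probability at least $2/5$.

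\emph{The term $d/(\delta m)$.} Let all workers act honestly, and take $\sigma_0^2=d/(100mB)$. Lemma~\ref{lem:info} applies with $\sigma=1$, where $Y_0$ is the seed of the center. Each summand is at most $B$, so $I(\theta;\Pi)\le d$. By \eqref{eqn:fano}, the squared error exceeds $c_0d/(100\delta m)$ with probability at least $9/10$.

\emph{The mixed term.} If $\alpha<\sqrt{d/m}$, this term is at most a constant times the previous one. So assume that $\alpha\ge\sqrt{d/m}$, and set
\[
k=\lceil\log_2(1+m)\rceil,\quad\eta=\frac{\alpha}{10k},\quad\lambda=\frac dm,\quad\sigma^2=\frac1B\min\Big\{\eta^2,\ \frac\eta4\sqrt{\frac dm}\Big\},\quad\sigma_0^2=\frac{\sigma^2}4 .
\]
These values satisfy \eqref{eqn:params}, because $B/\lambda\le m$. Also $\sigma_0^2\le1/100$.

The adversary keeps a \emph{record}, consisting of the broadcasts so far and of simulated messages that it generates itself. After a broadcast, it goes through all workers $i$ of the cohort, honest or not, in a fixed order. Let $\cG_i$ be the record when it reaches worker $i$, and let $\cQ_i$ be that worker's compressor. The adversary takes three steps.
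\begin{enumerate}
\item It computes the conditional law $\pi_i$ of $\theta$ given $\cG_i$. This law is determined by the prior, the protocol and the earlier steps of the attack. It applies Lemma~\ref{lem:attack} to $(\pi_i,\cQ_i)$ and obtains $\widetilde P^{(i)}$ and $P^{(i)}$.
\item Using the true $\theta$, it draws a fresh $g_i'$, an input from $\widetilde P^{(i)}_{\theta+\sigma g_i'}$ and a fresh coin of its own. It applies $\cQ_i$ and appends the resulting simulated message $Y_i'$ to the record.
\item If $i\in\cB$, it submits an input drawn independently from $\big(P^{(i)}_\theta-(1-k\eta)\cN_\theta\big)/(k\eta)$. This is a probability law by Lemma~\ref{lem:attack}(a).
\end{enumerate}
This rule uses no real coin, no real message and no honest data.

Whether $i\in\cB$, and the data of worker $i$, affect nothing before that worker submits its input. Since $\Prob(i\in\cB)=k\eta$, the real input of worker $i$ has law $P^{(i)}_\theta$, given $\theta$, the seed, the record and all real messages that precede it. Hence the joint law of $\theta$ and the messages is unchanged if we generate this input by drawing a fresh $g_i$ and sampling from $\widetilde P^{(i)}_{\theta+\sigma g_i}$. Let $Y_i$ be the real message.

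Let $\Pi$ list the seed of the center and then, iteration by iteration, the simulated messages followed by the real ones. Each broadcast is a function of earlier entries. Therefore $\cG_i$ is a function of the entries before $Y_i'$, and Lemma~\ref{lem:info} applies to $\Pi$ with $M=2m$. Given $\theta$ and the preceding entries, the pairs $(g_i',Y_i')$ and $(g_i,Y_i)$ have the same law, and this law depends only on $(\theta,\cG_i)$. Thus
\[
I(\theta;\Pi)\le\frac14\cdot2\sum_{i}I(g_i';Y_i'\mid\theta,\cG_i)\le\frac12\sum_{i}\big(I(\theta;Y_i'\mid\cG_i)+2\lambda\big),
\]
where the workers are indexed in the order in which they are reached. The second step is Lemma~\ref{lem:attack}(b), applied conditionally on $\cG_i$.

The records are nested, each $Y_i'$ belongs to all later records, and the final record is a function of $\Pi$. The chain rule therefore gives $\sum_iI(\theta;Y_i'\mid\cG_i)\le I(\theta;\Pi)$. Consequently,
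\[
I(\theta;\Pi)\le\tfrac12I(\theta;\Pi)+m\lambda .
\]
Since $I(\theta;\Pi)\le2mB$ is finite, we conclude that $I(\theta;\Pi)\le2m\lambda=2d$. The output is a function of $\Pi$. By \eqref{eqn:fano}, with probability at least $9/10$,
\[
\|\hat\theta-\theta\|^2>\frac{c_0}{4\delta}\min\Big\{\eta^2,\ \frac\eta4\sqrt{\frac dm}\Big\}\ge\frac{c\,\alpha}{\delta k^2}\sqrt{\frac dm}.
\]
The averaging argument above and \eqref{eqn:scale} complete the proof. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:info}}

Fix a value of $\Pi$. Let $\tilde p_t(\theta')\in[0,1]$ be the probability of the observed string $S_t$, given $\Pi_{<t}$, $U_t$ and $\theta+\sigma g_t=\theta'$. Put $p_t(\theta)=\E_g\,\tilde p_t(\theta+\sigma g)$. This is a Gaussian convolution of a bounded nonnegative function. For almost every $\Pi$ it is therefore smooth and strictly positive. The posterior density of $\theta$ with respect to the prior is proportional to $\prod_tp_t(\theta)$.

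The Gaussian logarithmic Sobolev inequality \cite{gross} states that, for $\gamma=\cN(0,\sigma_0^2I_d)$,
\[
\KL(\nu\,\|\,\gamma)\le\frac{\sigma_0^2}2\,\E_\nu\Big\|\nabla\log\frac{d\nu}{d\gamma}\Big\|^2 .
\]
Applying it to the posterior and averaging over $\Pi$, we get
\[
I(\theta;\Pi)\le\frac{\sigma_0^2}2\,\E\Big\|\sum_t\nabla\log p_t(\theta)\Big\|^2 .
\]
Differentiating the Gaussian kernel gives
\[
\nabla\log p_t(\theta)=\frac{\E_g[g\,\tilde p_t(\theta+\sigma g)]}{\sigma\,p_t(\theta)}=\frac1\sigma\,\E[g_t\mid\theta,\Pi_{<t},Y_t].
\]
These vectors have conditional mean zero given $(\theta,\Pi_{<t})$, so they are orthogonal in $L_2$. Finally, a law $\nu$ with mean $\mu$ satisfies $\KL(\nu\,\|\,\cN(0,I_d))\ge\|\mu\|^2/2$. This is the Donsker--Varadhan inequality with the test function $\langle\mu,\cdot\rangle$. Applying it to the conditional law of $g_t$ yields
\[
\E\|\nabla\log p_t(\theta)\|^2\le\frac2{\sigma^2}\,I(g_t;Y_t\mid\theta,\Pi_{<t}).
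\]
Summing over $t$ proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:attack}}

Put $\rho=(1-\eta)\sigma/\eta$. By \eqref{eqn:params}, $\sigma\le\rho<B^{-1/2}$. Define
\[
G_{\theta,g}=(1-\eta)\,\cN\big(\theta+\sigma g,(1-\sigma^2)I_d\big)+\eta\,\cN\big(\theta-\rho g,(1-\rho^2)I_d\big).
\]
Each of the two Gaussians averages to $\cN_\theta$ over $g$, so $\E_gG_{\theta,g}=\cN_\theta$. We need the following estimate, proved in the next subsection.

\begin{lemma}
\label{lem:cancel}
For every $\theta$ and every measurable partition of $\real^d$ into at most $2^B$ cells $A$,
\[
\E_g\sum_{A:\ \cN_\theta(A)>0}\frac{\big(G_{\theta,g}(A)-\cN_\theta(A)\big)^2}{\cN_\theta(A)}\le\frac{16\sigma^4B^2}{\eta^2}.
\]
\end{lemma}

\emph{Construction.} Let $\theta\sim\pi$ and $\theta'=\theta+\sigma g$. The conditional law of $\theta$ given $\theta'$ is $\pi(d\vartheta\mid\theta')\propto e^{-\|\theta'-\vartheta\|^2/(2\sigma^2)}\pi(d\vartheta)$, which is defined for every $\theta'$. Starting from $P^0_\theta=\cN_\theta$, define for $j=1,\dots,k$
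\begin{align*}
H^j_{\theta,g}&=P^{j-1}_\theta+(1-\eta)^{j-1}\big(G_{\theta,g}-\cN_\theta\big),\\
\widetilde P^j_{\theta'}&=\int H^j_{\vartheta,\,(\theta'-\vartheta)/\sigma}\ \pi(d\vartheta\mid\theta'),\\
P^j_\theta&=\E_g\,\widetilde P^j_{\theta+\sigma g}.
\end{align*}
We claim that these are probability laws and that
\begin{align}
P^j_\theta\ge(1-\eta)^j\cN_\theta\quad\text{for all }\theta.\label{eqn:dominate}
\end{align}
Suppose that this holds for $j-1$. Then $H^j_{\theta,g}$ has total mass one, and
\[
H^j_{\theta,g}\ge(1-\eta)^{j-1}G_{\theta,g}\ge(1-\eta)^j\,\cN\big(\theta+\sigma g,(1-\sigma^2)I_d\big).
\]
The right side depends only on $\theta'=\theta+\sigma g$, so it is also a lower bound for $\widetilde P^j_{\theta'}$. Averaging over $g$ gives \eqref{eqn:dominate}. In particular, each of $\widetilde P^1,\dots,\widetilde P^k$ satisfies (a).

\emph{One step.} Let $I_j$ be the value of $I(\theta;Y)$ when the input has law $P^j_\theta$. We compare two experiments. In both, $\theta\sim\pi$ and $g$ are independent, and $Y$ is the message.

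In the first experiment, the input is drawn from $H^j_{\theta,g}$. Since $\E_gH^j_{\theta,g}=P^{j-1}_\theta$, we have $I(\theta;Y)=I_{j-1}$. For a fixed coin, $\cQ$ partitions $\real^d$ into at most $2^B$ cells $A$. On cells with $\cN_\theta(A)=0$, the laws $H^j_{\theta,g}$ and $P^{j-1}_\theta$ agree. Bounding $\KL$ by the $\chi^2$ divergence, and then using \eqref{eqn:dominate} and Lemma~\ref{lem:cancel}, we obtain
\[
I(g;Y\mid\theta)\le\E_{\theta,U,g}\sum_{A:\ \cN_\theta(A)>0}\frac{(1-\eta)^{2(j-1)}\big(G_{\theta,g}(A)-\cN_\theta(A)\big)^2}{P^{j-1}_\theta(A)}\le\lambda .
\]
By the chain rule, $I(\theta';Y)\le I(\theta,g;Y)\le I_{j-1}+\lambda$.

In the second experiment, the input is drawn from $\widetilde P^j_{\theta'}$. Let $D_j$ be the value of $I(g;Y\mid\theta)$ here. Now $Y$ depends on $(\theta,g)$ only through $\theta'$, so $I(\theta';Y)=I(\theta,g;Y)=I_j+D_j$.

By the definition of $\widetilde P^j$, the pair $(\theta',Y)$ has the same law in the two experiments. Hence
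\begin{align}
I_j+D_j\le I_{j-1}+\lambda.\label{eqn:step}
\end{align}

\emph{Choice of $j$.} Suppose that $D_j>I_j+2\lambda$ for all $j\le k$. Then \eqref{eqn:step} gives $I_{j-1}+\lambda>2(I_j+\lambda)$ for all $j\le k$, and so $I_0+\lambda>2^k\lambda\ge B+\lambda$. This is impossible, because the coin is independent of $\theta$ and thus $I_0\le B\log2$. So $D_j\le I_j+2\lambda$ for some $j\le k$. For the smallest such $j$, the kernel $\widetilde P^j$ satisfies both (a) and (b). \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cancel}}

For $|t|\le1$, let $T_t\phi(g)=\E\,\phi(tg+\sqrt{1-t^2}\,g'')$, where $g''\sim\cN(0,I_d)$. We use two standard facts \cite[Chapter 11]{odonnell}, with norms taken under the standard Gaussian measure. First, $T_t$ multiplies the degree-$\ell$ Hermite component $\phi_\ell$ of $\phi$ by $t^\ell$. Second, $\|T_t\phi\|_2\le\|\phi\|_{1+t^2}$ for $0\le t\le1$ (hypercontractivity).

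Fix a cell $A$, and put $\phi(x)=\mathbf 1_A(\theta+x)$ and $p_A=\cN_\theta(A)$. Then
\[
G_{\theta,g}(A)-p_A=(1-\eta)T_\sigma\phi(g)+\eta T_{-\rho}\phi(g)-p_A=\sum_{\ell\ge1}\big[(1-\eta)\sigma^\ell+\eta(-\rho)^\ell\big]\phi_\ell(g).
\]
Since $(1-\eta)\sigma=\eta\rho$, the coefficient vanishes for $\ell=1$. Since $\sigma\le\rho$, its absolute value is at most $2\eta\rho^\ell$ for $\ell\ge2$. Using $\rho^2B\le1$ and then hypercontractivity with $t^2=1/B$, we get
\[
\E_g\big(G_{\theta,g}(A)-p_A\big)^2\le4\eta^2(\rho^2B)^2\sum_{\ell\ge2}B^{-\ell}\|\phi_\ell\|_2^2\le4\eta^2\rho^4B^2\,p_A^{\,2B/(B+1)} .
\]
Divide by $p_A$ and sum over the cells. H\"older's inequality gives $\sum_Ap_A^{\,1-2/(B+1)}\le(2^B)^{2/(B+1)}\le4$. The total is thus at most $16\eta^2\rho^4B^2$, and $\rho\le\sigma/\eta$ finishes the proof. \hfill$\square$

\section{Analysis of Algorithm~\ref{alg:main}}

\subsection{Proof of Theorem~\ref{thm:upper}}

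We use the following concentration bounds, proved at the end.

\begin{lemma}
\label{lem:conc}
Let $(e_i,e_i')$, $i\le N$, be independent pairs of $s$-sub-Gaussian vectors in $\real^K$. The two members of a pair may be dependent. Let $y_1,\dots,y_N\in\real^K$ be fixed, and put $\tau=\sqrt{(K+L)/N}$. With probability at least $1-Ce^{-L}$, for all unit vectors $a$,
\begin{align*}
\Big\|\frac1N\sum_ie_i\Big\|&\le Cs\tau,\qquad
\Big\|\frac1N\sum_i\big(e_ie_i'^\top-\E e_ie_i'^\top\big)\Big\|\le Cs^2(\tau+\tau^2),\\
\Big|\frac1N\sum_i\langle a,e_i\rangle\langle a,y_i\rangle\Big|&\le Cs\tau\Big(\frac1N\sum_i\langle a,y_i\rangle^2\Big)^{1/2}.
\end{align*}
\end{lemma}

If the algorithm returns at initialization, then $m=\tO(d/B)$. Its squared error is then at most $d=\tO(d/(\delta m))$. So assume that $N\ge C_2(L+(d+L)/b)$, with $C_2$ large.

By the Chernoff bound for sampling without replacement, each cohort has a Byzantine fraction of at most $\bar\alpha=2\alpha+CL/N$, except with probability $e^{-L}$. Our assumptions give $\bar\alpha\le1/16$.

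Consider one iteration, conditionally on the past. Let $V$ and $\hat\theta$ be the broadcast values, let $V'$ and $\hat\theta'$ be the updated ones, and put
\[
K=\dim V,\quad K'=\lfloor K/2\rfloor,\quad r=\sqrt{K+L},\quad\tau=\frac r{\sqrt N},\quad s^2=1+\frac{\pi R^2}{2b},\quad\Delta=P_V(\theta-\hat\theta).
\]
We maintain the invariant $\|\Delta\|\le r$, which holds in the first iteration.

\emph{Honest inputs pass the threshold.} By \cite{hkz}, $\|P_V\xi_i\|^2\le K+2\sqrt{KL}+2L\le4r^2$, except with probability $e^{-L}$. Since $R=3r$, we may assume that $u_i=\Delta+P_V\xi_i$ for every honest $i$ in the cohort. Put $v_i=\Delta$ for honest $i$ and $v_i=u_i$ for Byzantine $i$. Define on $V$ the quadratic form
\[
q(a)=\frac1N\sum_i\langle a,v_i\rangle^2 .
\]

\emph{The form $\hat q$ approximates $q$.} Apply Lemma~\ref{lem:conc} with $e_i=e_i'=P_V\xi_i$ and $y_i=\Delta$ for honest $i$, and with zero vectors for Byzantine $i$. Sub-Gaussianity gives $\|\Gamma\|\le1$. Hence, for all unit $a\in V$,
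\[
\Big|\frac1N\sum_i\langle a,u_i\rangle^2-a^\top\Gamma_0a-q(a)\Big|\le\kappa+\bar\alpha+C(\tau+\tau^2)+C\tau\sqrt{q(a)}.
\]
In particular, $\frac1N\sum_i\langle a,u_i\rangle^2\le C(1+\tau^2+q(a))$.

Now condition on all inputs of the cohort. The coins are drawn afterwards. By \eqref{eqn:sketch}, the errors $\hat u_i-u_i$ and $\hat u_i'-u_i$ are therefore independent and $s$-sub-Gaussian, for Byzantine workers as well as honest ones. Lemma~\ref{lem:conc}, with $y_i=u_i$ and with the two errors in either order, gives
\[
\Big|\frac1N\sum_i\langle a,\hat u_i\rangle\langle a,\hat u_i'\rangle-\frac1N\sum_i\langle a,u_i\rangle^2\Big|\le Cs^2(\tau+\tau^2)+Cs\tau\sqrt{1+\tau^2+q(a)}.
\]
Add the last two displays and use $Cs\tau\sqrt{q}\le q/2+C^2s^2\tau^2/2$. For all unit $a\in V$, we obtain
\begin{align}
\tfrac12q(a)-\zeta\le\hat q(a)\le\tfrac32q(a)+\zeta,\qquad\text{where }\zeta=\kappa+\bar\alpha+Cs^2(\tau+\tau^2).\label{eqn:forms}
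\end{align}

\emph{The invariant is preserved.} On the same events, the first bound of Lemma~\ref{lem:conc} gives
\begin{align}
\|P_V(\hat\theta'-\theta)-\beta\|\le Cs\tau,\qquad\text{where }\beta=\frac1N\sum_{i\in\cB}(u_i-\Delta)\label{eqn:mean}
\end{align}
and the sum runs over the Byzantine workers of the cohort. We have $\|\beta\|\le4\bar\alpha r\le r/4$. Also $Cs\tau\le r/4$ when $C_2$ is large. Hence $\|P_{V'}(\hat\theta'-\theta)\|\le r/2\le\sqrt{K'+L}$, which is the invariant for the next iteration.

\emph{The bias is small outside $V'$.} Let $W$ be the orthogonal complement of $V'$ in $V$. Suppose first that $K\ge2$. The form $q$ is the sum of a form of rank at most one, from the honest workers, and a nonnegative form of trace at most $\bar\alpha R^2$. Its $(K'+1)$-th largest eigenvalue is thus at most $\bar\alpha R^2/K'\le C\bar\alpha L$. By \eqref{eqn:forms} and the min-max principle, the $(K'+1)$-th largest eigenvalue of $\hat q$ is at most $C\bar\alpha L+\zeta$. This bounds $\hat q(a)$ for every unit $a\in W$. Using \eqref{eqn:forms} again, we get $q(a)\le C\bar\alpha L+4\zeta$ for such $a$.

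The cohort has fewer Byzantine workers than honest ones, so the Cauchy--Schwarz inequality gives
\[
\langle a,\beta\rangle^2\le\frac{2\bar\alpha}N\sum_{i\in\cB}\big(\langle a,u_i\rangle^2+\langle a,\Delta\rangle^2\big)\le2\bar\alpha\,q(a).
\]
Hence $\|P_W\beta\|^2\le C(\bar\alpha^2L+\bar\alpha\zeta)$. If $K=1$, the same bound follows from $\|\beta\|\le4\bar\alpha r$. Since $L/N\le\min\{1,\tau^2\}$, we have $\bar\alpha\le2\alpha+C\min\{\tau,\tau^2\}$. Together with \eqref{eqn:mean}, this yields
\begin{align}
\|P_W(\hat\theta'-\theta)\|^2\le C\big(\alpha^2L+\alpha\kappa+\alpha s^2\tau+Ls^2\tau^2\big).\label{eqn:level}
\end{align}

\emph{Summing over iterations.} Later iterations move the estimate only within $V'$, so they do not change its component in $W$. The $J$ subspaces $W$ are mutually orthogonal and span $\real^d$. The final squared error is therefore at most the sum of the $J$ bounds \eqref{eqn:level}. In each of them, $s^2=\tO(1/\delta)$ and $\tau^2=\tO(d/m)$, so the sum is $\tO(\epsilon+\alpha\kappa)$. The excluded events have total probability at most $Cme^{-L}$, which is at most $(md)^{-2}$ when $C_1$ is large. \hfill$\square$

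\subsection{Proof of Lemma~\ref{lem:conc}}

The unit sphere of a space of dimension at most $K$ has a $1/4$-net of at most $9^K$ points. The norm of a linear or bilinear form is at most twice its maximum on such nets \cite[Chapter 4]{vershynin}. It is therefore enough to prove each bound for fixed unit vectors, with failure probability at most $2e^{-5(K+L)}$.

For a fixed unit vector $a$, the average of $\langle a,e_i\rangle$ is $s/\sqrt N$-sub-Gaussian. This gives the first bound. For fixed unit vectors $a,a'$, the products $\langle a,e_i\rangle\langle a',e_i'\rangle$ are independent and have sub-exponential norm at most $Cs^2$. Bernstein's inequality gives the second bound.

For the third bound, the vectors $(\langle a,y_i\rangle)_{i\le N}$ lie in a fixed subspace $Z\subseteq\real^N$ of dimension at most $K$. For fixed unit vectors $a\in\real^K$ and $\omega\in Z$, the sum $\sum_i\omega_i\langle a,e_i\rangle$ is $s$-sub-Gaussian. So this bilinear form on $\real^K\times Z$ has norm at most $Cs\sqrt{K+L}$. Taking $\omega_i=\langle a,y_i\rangle$ and dividing by $N$ proves the claim. \hfill$\square$

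\end{document}
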